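# Sharp recovery thresholds for sparse $K$-spatial-median clustering without moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the clusters and the informative features in a mixture of $K$ elliptical distributions in dimension $p$. Zhao, Zhuang and Feng (2026) proved that sparse $K$-spatial-median clustering recovers both when the center separation and every feature signal exceed a multiple of the largest noise radius. For Gaussian noise that radius has order at least $\sqrt p$. We show that, after a new polynomial-time initialization, the required separation is governed by a one-dimensional noise tail, and feature signals of order $\sqrt{\log(np)/n}$ suffice. A reweighting step with a data-driven threshold lowers the feature requirement to its sharp constant. The results hold for $\log p=o(n)$ under explicit sparsity conditions. They need no moments, and the radial laws and scatter matrices may be unknown and cluster-specific. Matching lower bounds hold for Gaussian scale mixtures with a finite inverse second moment of the scale, including every multivariate $t$ law.

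## 1 Introduction

When most measured variables are irrelevant, a clustering method has two tasks: to find the groups and to find the variables that distinguish them. Heavy tails complicate both. A basic question is how much signal each task requires when neither the tails nor the dependence between variables are known.

Zhao, Zhuang and Feng (2026), abbreviated ZZF below, proposed Sparse–SM, which alternates spatial-median updates, hard thresholding of features, and nearest-center assignment. Their Theorem 3 gives exact recovery of the partition and the feature set when
$$d>4a_n,\qquad 2Ka_n<\tau_n<s_{\min}-2Ka_n. \tag{1}$$
Here $d$ is the smallest distance between centers, $s_{\min}$ is the weakest feature signal, and $\tau_n$ is a deterministic threshold. The quantity $a_n$ bounds the Euclidean norms of all $n$ noise vectors. For standard Gaussian noise, (1) therefore asks each informative coordinate to carry a signal of order $\sqrt p$.

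Much sharper results are known for light tails. Lu and Zhou (2016) obtained the optimal misclustering exponent for Lloyd's algorithm. Sparse mixtures with several components were studied by Liu et al. (2022) and Even, Giraud and Verzelen (2025). Closest to the present work, Löffler, Wein and Bandeira (2022) attained the optimal exponent in polynomial time for two sparse symmetric Gaussian clusters with identity covariance.

For general tails, Jana, Fan and Kulkarni (2024) gave nearly optimal rates in bounded dimension. Their rates involve the tail of the noise norm, and they left the high-dimensional case open. Diakonikolas et al. (2023) approximately cluster non-sparse mixtures with bounded covariances. Feng and Zhuang (2026) proved high-dimensional consistency for elliptical mixtures with a common radial generator and a common sparse precision-shape matrix. We know of no earlier sharp thresholds for joint recovery of labels and features under heavy tails.

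In this paper we obtain such thresholds in the model of ZZF. The contributions are the following.

- A polynomial-time procedure has misclustering rate essentially at most $(K-1)G(d/2)$, where $G$ is a one-dimensional noise tail (Theorem 1). It needs only $K$ and a lower bound on the cluster proportions. No eigengap or bound on the largest center distance is assumed.
- Started from this partition, the unchanged Sparse–SM iteration recovers the clusters and features under conditions that are implied by (1) and are typically far weaker (Theorem 2).
- A data-driven threshold recovers the features down to an explicit constant (Theorem 3).
- Lower bounds show that both thresholds are sharp (Theorem 4). In particular, feature recovery has the same threshold under Cauchy noise as under Gaussian noise.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

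**Notation.** Put $L=\log(np)$. The Euclidean norm is $\|\cdot\|$. The norm $\|x\|_{(m)}$ is the maximum of $\langle v,x\rangle$ over $m$-sparse unit vectors $v$. A maximizer, written $\operatorname{top}_m(x)$, is obtained by keeping the $m$ largest coordinates in absolute value and normalizing; for $x=0$ take the first coordinate vector. Among $N$ numbers, the median is the $\lceil N/2\rceil$th smallest. The interquartile interval runs from the $\lceil N/4\rceil$th smallest to the $\lceil N/4\rceil$th largest. Ties are broken deterministically. We write "whp" for "with probability tending to one".

## 2 Methodology

The inputs are $X_1,\dots,X_n\in\mathbb R^p$, the number of clusters $K\ge2$, and a lower bound $\alpha$ on the cluster proportions. If a step is undefined, for example because a group is empty, the output is arbitrary.

### 2.1 The Sparse–SM iteration

Given a partition, Sparse–SM computes the spatial median $m_k$ of each cluster and the scores
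$$s_j=\sum_{k=1}^K|m_{kj}-\bar m_j|=\max_{c\in\mathcal C}\sum_{k=1}^K c_km_{kj},\qquad \mathcal C=\{e-\bar e\mathbf 1:e\in\{\pm1\}^K\}. \tag{2}$$
Bars denote averages over $k$. Each observation is then assigned to the nearest center on the coordinates $\{j:s_j\ge\tau\}$. Note that $\|c\|^2\le K$ and $\|c\|_1\le K$ for $c\in\mathcal C$.

In the analysis of ZZF the initial centers are single observations, so the initial scores do not benefit from averaging. The next two subsections replace that initialization.

### 2.2 Pilot centers by pairwise trimming

Let $q=\min\{p,\lfloor\sqrt{n/L}\rfloor\}$. For a symmetric matrix $M$, define
$$\phi(M)=\inf_{Z=Z^\top}\Big\{\lambda_{\max}(M-Z)+q\max_{j,j'}|Z_{jj'}|\Big\}.$$
This function is convex, positively homogeneous, and monotone in the semidefinite order. It satisfies $v^\top Mv\le\phi(M)$ for every $q$-sparse unit vector $v$, since $\|v\|_1^2\le q$.

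On a block of $N$ observations, find weights that minimize, to within a factor of two,
$$\phi\Big(\frac1N\sum_{i,i'}w_{ii'}(X_i-X_{i'})(X_i-X_{i'})^\top\Big) \tag{3}$$
subject to
$$0\le w_{ii'}\le\frac2{\alpha N},\qquad w_{i+}:=\sum_{i'}w_{ii'}\le1,\qquad \sum_iw_{i+}\ge(1-\alpha/10)N.$$
Set $\tilde X_i=\sum_{i'}w_{ii'}X_{i'}/w_{i+}$ if $w_{i+}\ge1/2$, and $\tilde X_i=X_i$ otherwise. The *pilots* $\tilde\mu_1,\dots,\tilde\mu_K$ are $K$ of the points $\tilde X_i$. They are chosen to minimize the common radius at which $\|\cdot\|_{(q)}$-balls around them cover at least $(1-2\alpha/5)N$ of the $\tilde X_i$.

Problem (3) is a semidefinite program, and the pilots can be found by enumeration, so the cost is polynomial for fixed $K$. The construction combines three known ideas:

- capped reconstruction weights (Steinhardt, Charikar and Valiant, 2018);
- differences of pairs (Diakonikolas et al., 2022);
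- the sparse PCA relaxation (d'Aspremont et al., 2007), used for robust estimation by Balakrishnan et al. (2017).

### 2.3 Refinement by pairwise comparisons

A *rule* is a family of affine functions $h_{kl}=-h_{lk}$, $k\ne l$, with gradients of unit length. It assigns $f(x)=k$ if $h_{kl}(x)>0$ for all $l\ne k$, and $f(x)=0$ if there is no such $k$. The initial rule is
$$h_{kl}(x)=\big\langle v^0_{kl},\,x-(\tilde\mu_k+\tilde\mu_l)/2\big\rangle,\qquad v^0_{kl}=\operatorname{top}_q(\tilde\mu_k-\tilde\mu_l),\quad k<l.$$

One *round* uses two fresh blocks, both labelled by the current rule.

**Centers.** Let $B_k$ be the group labelled $k$ in the first block, and let $I_{kj}$ be the interquartile interval of its $j$th coordinates. Let $\kappa_k$ be the largest length of $I_{k1},\dots,I_{kp}$. With $\psi_\kappa(x)=\max\{-\kappa,\min(x,\kappa)\}$, compute the Huber (1964) estimates
$$\theta_{kj}=\operatorname*{arg\,min}_{\theta\in I_{kj}}\ \sum_{i\in B_k}\int_0^{X_{ij}-\theta}\psi_{\kappa_k}(x)\,dx.$$

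**Directions.** Let $\operatorname{med}_k(v)$ be the median of $\langle v,X_i\rangle$ over the group labelled $k$ in the second block. For $k<l$, choose $v$ among
$$v^0_{kl},\ \operatorname{top}_1(\theta_k-\theta_l),\ \dots,\ \operatorname{top}_p(\theta_k-\theta_l)$$
to maximize $\operatorname{med}_k(v)-\operatorname{med}_l(v)$. The new rule has
$$h_{kl}(x)=\langle v,x\rangle-\{\operatorname{med}_k(v)+\operatorname{med}_l(v)\}/2.$$

### 2.4 Selection of the threshold

Put
$$\eta=(1/\log p+L/n)^{1/20},\qquad \gamma=(\log p)^{1/4}.$$
For an estimated cluster $\hat C_k$, let $m_k$ be its spatial median and $\hat\rho_k$ the median of its distances to $m_k$. Take weights $\hat\omega_i\propto\max(\|X_i-m_k\|,\eta\hat\rho_k)^{-2}$ that sum to one over $\hat C_k$, and set
$$\hat\mu_k=\sum_{i\in\hat C_k}\hat\omega_iX_i,\qquad \hat v_{kj}=\sum_{i\in\hat C_k}\hat\omega_i^2(X_{ij}-\hat\mu_{kj})^2.$$
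This is a truncated form of the inverse-norm weighting used in location tests by Feng, Liu and Ma (2021) and Yan, Zhao and Feng (2025).

Let $\hat s_j$ be the score (2) of the $\hat\mu_k$. Define
$$\mathcal V(v_1,\dots,v_K)=\max_{c\in\mathcal C}\sum_kc_k^2v_k,\qquad \hat V_j=\mathcal V(\hat v_{1j},\dots,\hat v_{Kj}),$$
and let $\hat V_{[m]}$ be the $m$th largest $\hat V_j$. We select
$$\hat S=\{j:\hat s_j>\hat\tau\},\qquad \hat\tau=(1+\eta)\max_{m\le p}\hat V_{[m]}^{1/2}\big(\sqrt{2\log m}+\gamma\big). \tag{4}$$
The form of $\hat\tau$ follows the known formula for maxima of Gaussians with unequal variances (van Handel, 2017).

**Algorithm 1.**

1. Split the sample into halves. Split each half into $2T+1$ nearly equal blocks, where $T=\binom K2+1$.
2. In each half, compute pilots on one block and run $T$ rounds on the others.
3. Match the two sets of labels so as to minimize the largest $\|\cdot\|_{(q)}$-distance between matched pilots.
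4. Label each half by the final rule of the other half, replacing label $0$ by $1$. Call the result $\hat z$.
5. Compute $\hat S$ from the partition $\hat z$ by (4).

## 3 Theoretical Properties

Throughout, $K$ and $\alpha$ are fixed, $n,p\to\infty$, and $\log p=o(n)$. All other model parameters may depend on $n$. The constants $c,C,C_0,C_1,\dots$ depend only on $K$ and $\alpha$.

### 3.1 Assumptions and basic concentration

**Assumption 1 (Elliptical mixture).** The pairs $(z_i,X_i)$ are i.i.d., with $\Pr(z_i=k)=\pi_k\ge\alpha$. Given $z_i=k$,
$$X_i=\mu_k+Y_i,\qquad Y_i=R_i\Sigma_k^{1/2}U_i.$$
Here $U_i$ is uniform on the unit sphere, $R_i>0$ is independent of $U_i$, and $\Sigma_k\ne0$ is positive semidefinite. The law of $R_i$ is arbitrary and may depend on $k$.

Let $\lambda=\max_k\lambda_{\max}(\Sigma_k)$ and $\xi_i=R_i\sqrt{\lambda/p}$. Let $\sigma$ be any number such that
$$\Pr(\xi_i>\sigma\mid z_i=k)\le\alpha/100\quad\text{for all }k.$$
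Let $W$ be an independent variable distributed as $\sqrt p$ times one coordinate of $U_i$. Define
$$G(t)=\max_k\Pr(\xi_iW\ge t\mid z_i=k)\quad(t>0),\qquad G(t)=1\quad(t\le0).$$
For Gaussian or multivariate $t$ noise, one can take $\sigma\asymp\sqrt\lambda$, and $G$ is the corresponding univariate tail with scale $\sqrt\lambda$.

Write
$$\delta_{kl}=\mu_k-\mu_l,\qquad d=\min_{k\ne l}\|\delta_{kl}\|,\qquad d_{(q)}=\min_{k\ne l}\|\delta_{kl}\|_{(q)}.$$
Let $s_j^\star$ be the score (2) of the true centers. Put $S_0=\{j:s^\star_j>0\}$, $s=|S_0|$, and $s_{\min}=\min_{j\in S_0}s_j^\star$.

**Assumption 2 (Initial signal).** $d_{(q)}\ge C_0\sigma$ for a sufficiently large constant $C_0$.

Since $d_{(q)}^2\ge d^2\min(1,q/s)$, this holds whenever $d^2\ge C\sigma^2(1+s\sqrt{L/n})$. It also holds, for any $s$, if each pair of centers differs by $C_0\sigma$ in some coordinate.

**Assumption 3 (Separation).** $\sigma^2(1+sL/n)=o(d^2)$, and $nG\big((1-\varepsilon)d/2\big)\to0$ for some fixed $\varepsilon\in(0,1)$.

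The first lemma replaces the deviation radius $a_n$ by a bound at the scale of an average.

**Lemma 1 (Coordinatewise error of spatial medians).** Under Assumption 1, let $m_k^\circ$ be a spatial median of the $k$th true cluster. Then whp
$$\max_k\|m^\circ_k-\mu_k\|_\infty\le C\sigma\sqrt{L/n}.$$

No moments, inverse moments, or lower bounds on eigenvalues are needed.

### 3.2 Misclustering rate and clustering consistency

Let $\operatorname{err}(\hat z)$ be the fraction of wrong labels, minimized over permutations of the labels. Put
$$b_n=\sigma\sqrt{1+sL/n}+\max_k\mathbb E\big[\min(\xi_i,\sigma\sqrt s)\mid z_i=k\big].$$

**Theorem 1 (Recovery of the clusters).** Under Assumptions 1 and 2, for all large $n$,
$$\mathbb E\operatorname{err}(\hat z)\le(K-1)\,G(d/2-Cb_n)+(np)^{-2}.$$
If Assumption 3 also holds, then $b_n=o(d)$ and $\operatorname{err}(\hat z)=0$ whp.

**Remark 1 (The Gaussian case).** Consider two clusters $N(\pm\theta,I_p)$ with $p\ge n$ and $d\to\infty$. Theorem 2.1 of Löffler, Wein and Bandeira (2022) gives the optimal exponent $d^2/8$ when $s^2(1+\|\theta\|_\infty^2)\log p=o(nd^4)$. Their Theorem 2.2 gives half that exponent when $\|\theta\|_\infty\to\infty$ and $s\log(ep/s)=o(nd^2)$. Theorem 1 gives the full exponent if $s^2\log p\le cnd^4$. It also does so if $\|\theta\|_\infty\ge C$ and $s\log p=o(nd^2)$.

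### 3.3 Joint feature-selection and clustering consistency

We first strengthen Theorem 3 of ZZF by changing only the initialization.

**Theorem 2 (Consistency of Sparse–SM).** Suppose Assumptions 1–3 hold and
$$C\sigma\sqrt{L/n}<\tau_n<s_{\min}-C\sigma\sqrt{L/n} \tag{5}$$
for a sufficiently large $C$. Start Sparse–SM from $\hat z$ with threshold $\tau_n$. Then whp the active set is $S_0$ and the partition is the true one at every iteration. In particular, the iteration is at a fixed point after one step.

The reweighted scores yield a sharp constant and remove the need to choose $\tau_n$. Fix constants $J_k\in(0,\infty)$ with
$$J_k\le\lim_{M\to\infty}\liminf_{n\to\infty}\mathbb E\big[\min(\sigma^2/\xi_i^2,M)\mid z_i=k\big],$$
and put
$$V_n=\frac{\sigma^2}n\,\mathcal V\Big(\frac1{\pi_1J_1},\dots,\frac1{\pi_KJ_K}\Big).$$
The choice $J_k=1/2$ is always allowed. The algorithm does not use the $J_k$.

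**Theorem 3 (Joint recovery with a data-driven threshold).** Suppose Assumptions 1–3 hold and, for some fixed $\varepsilon>0$,
$$s_{\min}\ge(1+\varepsilon)\sqrt{2V_n}\,\big(\sqrt{\log p}+\sqrt{\log s}\big). \tag{6}$$
Then Algorithm 1 satisfies
$$\Pr\{\operatorname{err}(\hat z)=0,\ \hat S=S_0\}\to1.$$

### 3.4 Necessity of the two thresholds

A *Gaussian scale mixture* has $Y_i=\zeta_i\Sigma_{z_i}^{1/2}g_i$. Here $z_i$, $\zeta_i$ and $g_i\sim N(0,I_p)$ are independent, and $\zeta_i>0$ has a fixed law. Then $\xi_i/\sqrt\lambda$ converges in law to $\zeta_i$, and $\sigma$ can be taken to be a fixed multiple of $\sqrt\lambda$. If $\mathbb E\zeta^{-2}<\infty$, we may take $J_k=\sigma^2\mathbb E\zeta^{-2}/\lambda$, which gives
$$V_n=\frac{\lambda\,\mathcal V(1/\pi_1,\dots,1/\pi_K)}{n\,\mathbb E\zeta^{-2}}. \tag{7}$$

**Theorem 4 (Lower bounds).** Let Assumption 1 hold with $\Sigma_k=\lambda I_p$ for all $k$.

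(a) Suppose the clusters share a noise density that is a nonincreasing function of the norm, as every Gaussian scale mixture does. Any estimator $\tilde z$, even one that knows all parameters, satisfies
$$\mathbb E\operatorname{err}(\tilde z)\ge cG(d/2)-Ce^{-cn},\qquad \Pr\{\operatorname{err}(\tilde z)=0\}\le e^{-\alpha(n-1)G(d/2)}+Ce^{-cn}.$$

(b) Suppose the noise is a Gaussian scale mixture with $\mathbb E\zeta^{-2}<\infty$, and let $V_n$ be given by (7). Let $2\le s\le p/2$, let $d'_n$ be any positive sequence, and suppose that, for a fixed $\varepsilon>0$,
$$0<a\le(1-\varepsilon)\sqrt{2V_n}\,\big(\sqrt{\log p}+\sqrt{\log s}\big).$$
Then any estimator $\tilde S$, even one that knows the labels, satisfies $\inf\Pr(\tilde S=S_0)\to0$. The infimum is over centers with $|S_0|=s$, $s_{\min}\ge a$ and $d_{(q)}\ge d'_n$.

**Remark 2 (The sparsity conditions).** Assumption 2 is needed only for computation. Replace $q$ by $\min\{p,\lfloor n/L\rfloor\}$, and replace $\phi(M)$ by the maximum of $v^\top Mv$ over $q$-sparse unit vectors. Theorems 1–3 remain true for this version, which involves a search over supports, and Assumption 3 then implies Assumption 2. The low-degree bounds of Löffler, Wein and Bandeira (2022) give evidence that polynomial-time methods need some such additional condition. We do not claim that the condition $\sigma^2sL/n=o(d^2)$ is necessary.

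### 3.5 Explicit sufficient conditions

Both tail conditions of ZZF give $n\Pr(\sqrt\lambda R_i>a_n)\to0$. Hence $\sigma=a_n/\sqrt p$ is admissible, and $G(t)=o(1/n)$ for $t>a_n$.

Under (1) it follows that $d_{(q)}\ge4\sigma\sqrt q$ and $\sigma^2(1+sL/n)\le a_n^2(1/p+L/n)=o(d^2)$. Thus, in our asymptotic regime, (1) implies Assumptions 2 and 3 and condition (5).

Much less suffices. Since $G(t)\le o(1/n)+\exp\{-pt^2/(2a_n^2)\}$, Theorems 2 and 3 apply, with a suitable $\tau_n$, as soon as
$$d\ge\frac{a_n}{\sqrt p}\max\Big\{3\sqrt{\log n},\ C_0\sqrt{s/q}\Big\},\qquad s_{\min}\ge Ca_n\sqrt{\frac L{np}}.$$

The table gives the sharp thresholds for two families, under Assumption 2 and $\sigma^2(1+sL/n)=o(d^2)$. It takes equal proportions and even $K$. Both families have $\mathbb E\zeta^{-2}=1$, so $V_n=K^2\lambda/n$.

| Noise | Order of $d$ and $s_{\min}$ required by (1) | Threshold for $d$ | Threshold for $s_{\min}$ |
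|---|---|---|---|
| Gaussian | at least $\sqrt{\lambda p}$ | $\sqrt{8\lambda\log n}$ | $K\sqrt{2\lambda/n}\,(\sqrt{\log p}+\sqrt{\log s})$ |
| $t_\nu$, any $\nu>0$ | at least $\sqrt{\lambda p}\,n^{1/\nu}$ | $d/(\sqrt\lambda\,n^{1/\nu})\to\infty$ | $K\sqrt{2\lambda/n}\,(\sqrt{\log p}+\sqrt{\log s})$ |

## 4 Conclusion

In sparse elliptical mixtures, exact recovery does not require the signal to dominate the noise radius. The labels are governed by a one-dimensional tail and the features by an inverse second moment of the radius. One procedure attains both thresholds without knowing the radial laws, the scatter matrices, or the sparsity.

Sharpness is meant in the minimax sense over scatter matrices with a given largest eigenvalue; particular matrices may allow weaker signals. The results are asymptotic, and we make no claim about finite-sample performance. Growing $K$, and feature recovery when exact clustering is impossible, are not treated here.

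## Appendix A. Proofs of the Main Results

We use Hoeffding's and Bernstein's inequalities for sub-Gaussian and sub-exponential sums (Vershynin, 2018). We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\Pr(\|F_N-F\|_\infty>t)\le2e^{-2Nt^2}$ for empirical distribution functions (Massart, 1990).

The following facts about the sphere are standard. The variable $W$ has variance one, satisfies $\mathbb Ee^{tW}\le e^{t^2/2}$, and converges in law to $N(0,1)$. For $p\ge3$ its density is nonincreasing on $[0,\infty)$. Poincaré's inequality states that $\operatorname{Var}g(U_i)\le\operatorname{Lip}(g)^2/(p-1)$.

Let $(z,X,Y,\xi)$ denote a generic observation. For a unit vector $v$, given $z$ and $\xi$, the projection $\langle v,Y\rangle$ is distributed as $\xi W$ times a factor in $[0,1]$. Hence, for $t>0$,
$$\Pr(\langle v,Y\rangle\ge t\mid z)\le G(t),\qquad \Pr(|\langle v,Y\rangle|\ge t\sigma,\ \xi\le\sigma\mid z)\le t^{-2}. \tag{8}$$

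### A.1 Proof of Lemma 1

Condition on the labels and fix a cluster $k$. We may assume that its size is $N=(1+o(1))n\pi_k$. Write its noise vectors as $Y_1,\dots,Y_N$, and put
$$r=\operatorname{tr}(\Sigma_k)/\lambda,\qquad u_i=Y_i/\|Y_i\|,\qquad \|Y_i\|=\xi_i\sqrt r\,A_i,\qquad e=m^\circ_k-\mu_k.$$
The pair $(u_i,A_i)$ is a function of $U_i$. Let $\rho$ be the sample median of the $\|Y_i\|$.

**Lemma 2 (Signs and Euclidean error).**

(a) $\mathbb EA_i^2=1$ and $\operatorname{Var}(A_i^2)\le2/r$. For unit $v$, $\Pr(\sqrt r|\langle u_i,v\rangle|>t)\le3e^{-t^2/8}$.

(b) $\rho\le2\sigma\sqrt r$ whp, and $\|e\|/\rho=O_P(n^{-1/2})$.

(c) If $r>\gamma$, then $\|e\|\le C\sigma\sqrt{r/n}$ whp.

*Proof.* (a) We have $A_i^2=pU_i^\top\Sigma_kU_i/\operatorname{tr}\Sigma_k$. Its moments follow from
$$\mathbb E(U_i^\top\Sigma_kU_i)^2=\frac{(\operatorname{tr}\Sigma_k)^2+2\operatorname{tr}\Sigma_k^2}{p(p+2)},\qquad \operatorname{tr}\Sigma_k^2\le\lambda\operatorname{tr}\Sigma_k.$$

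Next write $u_i=\Sigma_k^{1/2}g/\|\Sigma_k^{1/2}g\|$ with $g$ standard normal. Laurent and Massart (2000) show that
$$\Pr\Big\{g^\top\Sigma_kg\le\operatorname{tr}\Sigma_k-2\sqrt{x\operatorname{tr}\Sigma_k^2}\Big\}\le e^{-x}.$$
Thus $g^\top\Sigma_kg\ge\operatorname{tr}\Sigma_k/4$ except with probability $e^{-r/8}$. The required probability is therefore at most $e^{-r/8}+2e^{-t^2/8}$, and it is zero if $t^2\ge r$.

(b) Let $\rho_0>0$ be the lower population quartile of $\|Y_i\|$. We have $\Pr(\|Y_i\|<\rho_0)\le1/4$ and $\Pr(\|Y_i\|>2\sigma\sqrt r)\le\alpha/100+1/4$. Hence $\rho_0\le\rho\le2\sigma\sqrt r$ whp.

Take an independent $g\sim N(0,I_p)$. Given $g$, let $F_g$ and $F_{N,g}$ be the distribution function of $\langle g,Y_i\rangle$ and its empirical version. Put $H_g=2F_g-1$ and $D^2=\mathbb E_g\|F_{N,g}-F_g\|_\infty^2$. By DKW, $\mathbb ED^2\le1/N$.

Since $\mathbb E_g|\langle g,x\rangle|=\sqrt{2/\pi}\|x\|$, symmetry and Cauchy–Schwarz give
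$$\begin{aligned}\Phi(x)&:=\frac{\sqrt{2/\pi}}N\sum_i(\|Y_i-x\|-\|Y_i\|)=\mathbb E_g\int_0^{\langle g,x\rangle}\{2F_{N,g}(t)-1\}\,dt\\&\ \ge\mathbb E_g\int_0^{|\langle g,x\rangle|}H_g(t)\,dt-2D\|x\|.\end{aligned}$$
For almost every $g$, the function $H_g$ is concave on $[0,\infty)$, because $\langle g,Y_i\rangle$ is a scale mixture of $W$. So $H_g(t)\ge tH_g(\rho_0)/\rho_0$ for $0\le t\le\rho_0$. If $0<\|x\|\le2\rho_0$, the last expectation is therefore at least
$$\frac{\|x\|^2}{8\rho_0}\Pr\big(|\langle g,x\rangle|\ge\|x\|/2,\ |\langle g,Y_1\rangle|\le\rho_0\big)\ge\frac{\|x\|^2}{128\rho_0}.$$
Indeed, $\|Y_1\|\le\rho_0$ has probability at least $1/4$. Given this event, the two displayed events have probabilities at least $0.61$ and $0.68$.

Thus $\Phi(x)>0=\Phi(0)$ when $256\rho_0D<\|x\|\le2\rho_0$. By convexity, $\|e\|\le256\rho_0D$ whenever $D<1/128$. This proves (b).

(c) Put $x_i=\|Y_i\|-\langle u_i,e\rangle$. Then $\|Y_i-e\|^2-x_i^2=\|e\|^2-\langle u_i,e\rangle^2$. Since $\sum_i\|Y_i-e\|\le\sum_i\|Y_i\|$,
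$$\Big\langle\sum_iu_i,e\Big\rangle\ge\sum_i(\|Y_i-e\|-x_i)\ge\sum_{i:\|Y_i\|\le\rho}\frac{\|e\|^2-\langle u_i,e\rangle^2}{2(\rho+\|e\|)}.$$
By (a), $\mathbb E\langle u_1,u_2\rangle^2\le C/r\to0$. Therefore $\mathbb E\|\sum_iu_iu_i^\top\|_F^2=o(N^2)$, and $\|\sum_iu_i\|^2$ has mean $N$ and variance $o(N^2)$. So whp $\|\sum_iu_iu_i^\top\|_{\rm op}\le N/4$ and $\|\sum_iu_i\|\le2\sqrt N$. The display then gives $\|e\|\le16(\rho+\|e\|)/\sqrt N$, and (c) follows from (b). ∎

The next lemma contains Lemma 1. Let $\Pi$ be the coordinate projection onto $S_0$.

**Lemma 3 (Directional error).** With probability tending to one,
$$\langle m_k^\circ-\mu_k,v\rangle\ge-C\sigma\sqrt{L/n}\,\|v\|$$
simultaneously for all signed coordinate vectors $v$, all $v=\Pi Y_i$ with $z_i=k$, and all $v=-\Pi Y_i$ with $z_i\ne k$.

*Proof.* If $r\le\gamma$, Lemma 2(b) gives $\|e\|=o_P(\sigma\sqrt{L/n})$, which suffices. Assume $r>\gamma$.

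Let $I$ be a subset of the cluster such that $\langle Y_i,v\rangle\ge0$ for all its other members. We claim that
$$\langle e,v\rangle\ge-\frac{2(\rho+\|e\|)}N\Big|\sum_{i\in I}\langle u_i,v\rangle\Big|-\|e\|\max_{i\in I}|\langle u_i,v\rangle|. \tag{9}$$
This is immediate if $e$ equals some $Y_i$. Otherwise put $w_i=1/\|Y_i-e\|$. The first-order condition for the spatial median is $e\sum_iw_i=\sum_iw_i\|Y_i\|u_i$. Take the inner product with $v$ and drop the terms outside $I$. Then (9) follows from
$$\big|w_i\|Y_i\|-1\big|\le w_i\|e\|,\qquad \sum_iw_i\ge\frac N{2(\rho+\|e\|)}.$$

For $v=\Pi Y_i$ with $z_i=k$, let $I$ omit only $i$. For the other directions, let $I$ be the whole cluster. In each case $v$ is independent of the symmetric vectors $(u_i)_{i\in I}$. By Lemma 2(a) and a union bound over the $2p+n$ directions, whp
$$\Big|\sum_{i\in I}\langle u_i,v\rangle\Big|\le C\|v\|\sqrt{NL/r},\qquad \max_{i\in I}|\langle u_i,v\rangle|\le C\|v\|\sqrt{L/r}.$$
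Substitute these bounds and Lemma 2(b,c) into (9). ∎

### A.2 Proof of Theorem 1

In this subsection we do not condition on the labels, and $N\ge cn$ denotes a block size.

**Lemma 4 (Accuracy of the pilots).** There is a constant $C_1$ with the following property. If $d_{(q)}>2C_1\sigma$, then with probability at least $1-C(np)^{-3}$, after renaming the true clusters,
$$\max_k\|\tilde\mu_k-\mu_k\|_{(q)}\le C_1\sigma.$$

*Proof.* Let $H_k$ be the set of indices in the block with $z_i=k$ and $\xi_i\le\sigma$. Put $H=\bigcup_kH_k$ and $Q=N^{-1}\sum_{i\in H}Y_iY_i^\top$. With the stated probability,
$$|H|\ge(1-\alpha/10)N,\qquad \min_k|H_k|\ge3\alpha N/4,\qquad \phi(Q)\le\varrho^2:=C\sigma^2. \tag{10}$$
The first two bounds follow from Hoeffding's inequality. For the third, the vectors $Y_i1\{\xi_i\le\sigma\}$ are $\sigma$-sub-Gaussian. So $\lambda_{\max}(\mathbb EQ)\le\sigma^2$, and Bernstein's inequality bounds every entry of $Q-\mathbb EQ$ by $C\sigma^2\sqrt{L/n}$. Take $Z=Q-\mathbb EQ$ in the definition of $\phi$.

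For the version in Remark 2, $\phi(Q)$ is at most twice the maximum of $v^\top Qv$ over a union of $1/4$-nets with at most $(9p)^q\le e^{Cn}$ points. Bernstein's inequality again gives (10). This is the only step where the two versions differ.

Work on (10). The weights $w_{ii'}=1/|H_k|$ for $i,i'\in H_k$, and zero otherwise, are feasible. Their matrix in (3) is at most $2Q$. Hence the computed weights have objective value at most $4\varrho^2$.

For the computed weights, fix $k$ and put $c_{i'}=\sum_{i\in H_k}w_{ii'}$. For every $q$-sparse unit vector $v$,
$$\sum_{i'}c_{i'}\langle X_{i'}-\mu_k,v\rangle^2\le2\sum_{i\in H_k}\sum_{i'}w_{ii'}\langle X_{i'}-X_i,v\rangle^2+2\sum_{i\in H_k}\langle Y_i,v\rangle^2\le10N\varrho^2.$$
Cauchy–Schwarz now gives, for each $i\in H_k$,
$$\Big\|\sum_{i'}w_{ii'}(X_{i'}-\mu_k)\Big\|_{(q)}^2\le10N\varrho^2\sum_{i':c_{i'}>0}\frac{w_{ii'}^2}{c_{i'}}.$$
By the cap on the weights, $\sum_{i\in H_k}\sum_{i'}w_{ii'}^2/c_{i'}\le2/\alpha$. Summing over $i$ and over the $K\le1/\alpha$ clusters yields
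$$\sum_{i\in H:\ w_{i+}\ge1/2}\|\tilde X_i-\mu_{z_i}\|_{(q)}^2\le80N\varrho^2/\alpha^2.$$

Put $r_0=\varrho\sqrt{800/\alpha^3}$. Call $i$ *accurate* if $\|\tilde X_i-\mu_{z_i}\|_{(q)}\le r_0$. At most $\alpha N/10$ terms of the last sum exceed $r_0^2$, and at most $\alpha N/5$ indices have $w_{i+}<1/2$. Therefore at most $2\alpha N/5$ indices are inaccurate, while each cluster has at least $9\alpha N/20$ accurate indices.

Choosing one accurate point from each cluster shows that the optimal covering radius is at most $2r_0$. Since $9/20>2/5$, the optimal balls contain an accurate point from every cluster. Thus each $\mu_k$ is within $C_1\sigma:=3r_0$ of a pilot. These pilots are distinct because $d_{(q)}>2C_1\sigma$. ∎

Put $t_0=\sqrt{100K/\alpha}$ and take $C_0=4C_1+6t_0$ in Assumption 2. Define the margins of a rule $f$ by
$$\Delta_{kl}(f)=2\min\{h_{kl}(\mu_k),h_{lk}(\mu_l)\}.$$
Call $f$ *reliable* if all its margins are at least $2t_0\sigma$. By (8), a reliable rule satisfies
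$$\Pr\{f(X)\ne z\}\le\alpha/100+K/t_0^2=\alpha/50.$$

On the event of Lemma 4, the triangle inequality shows that $\langle v^0_{kl},\delta_{kl}\rangle$ and the margins of the initial rule are all at least $d_{(q)}-4C_1\sigma\ge6t_0\sigma$. So the initial rule is reliable.

Let $D(f)$ be the largest $\|\delta_{kl}\|$ among pairs with $\Delta_{kl}(f)<\|\delta_{kl}\|/2$. Set $D(f)=0$ if there is no such pair.

**Lemma 5 (One round).** Condition on the earlier blocks. Suppose that the event of Lemma 4 holds and the current rule $f$ is reliable. With probability at least $1-C(np)^{-3}$, the next rule $f'$ is reliable and
$$\Delta_{kl}(f')\ge\|\delta_{kl}\|-D(f)/5-C_2b_n\qquad(k\ne l). \tag{11}$$

*Proof.* **Quartiles.** Apply DKW to the variable that equals $\langle v,X\rangle$ if $f(X)=k$ and $+\infty$ otherwise. Do this for every $k$, for the coordinate vectors on the first block, and for the candidate directions on the second block. The candidates are independent of the second block. With the stated probability, all these empirical distribution functions are within $\varepsilon_n=C\sqrt{L/n}$ of their population versions. For large $n$, $\varepsilon_n\le\alpha/200$.

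Reliability, symmetry of the noise, and (8) now show that the group labelled $k$ has the following properties.

- Its size lies between $0.97\pi_kN$ and $1.03\pi_kN$.
- At least $0.47\pi_kN$ of its projections lie in each closed half-line ending at $\langle v,\mu_k\rangle$.
- At most $0.05\pi_kN$ of its projections are farther than $t_0\sigma$ from $\langle v,\mu_k\rangle$.

Hence the interquartile interval contains $\langle v,\mu_k\rangle$ and lies within $t_0\sigma$ of it. In particular,
$$\mu_{kj}\in I_{kj},\qquad \kappa_k\le2t_0\sigma,\qquad |\operatorname{med}_k(v)-\langle v,\mu_k\rangle|\le t_0\sigma. \tag{12}$$

**Centers.** For deterministic $\kappa$, define the vector $\Psi_k(\kappa)$ by
$$\Psi_{kj}(\kappa)=\mathbb E\big[1\{f(X)=k\}\,\psi_\kappa(X_j-\mu_{kj})\big].$$
Integration by parts shows that the empirical version of $\Psi_{kj}(\kappa)$ differs from it by at most $3\kappa\varepsilon_n$, simultaneously for all $\kappa$.

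At least half of $B_k$ has its $j$th coordinate in $I_{kj}$, and this interval has length at most $\kappa_k$. So the Huber objective is $|B_k|/2$-strongly convex on $I_{kj}$. Comparing its derivatives at $\theta_{kj}$ and $\mu_{kj}$ gives
$$|\theta_{kj}-\mu_{kj}|\le\frac2{0.97\alpha}\big\{|\Psi_{kj}(\kappa_k)|+3\kappa_k\varepsilon_n\big\}. \tag{13}$$

Fix $\kappa\le2t_0\sigma$ and an $s$-sparse unit vector $v$. The function $g(y)=\sum_jv_j\psi_\kappa(y_j)$ is odd, 1-Lipschitz, and bounded by $\kappa\sqrt s$. Thus
$$|\langle v,\Psi_k(\kappa)\rangle|\le\mathbb E|g(Y)|+\sum_{l\ne k}\Pr\{f(X)=k,z=l\}\min(\|\delta_{kl}\|,2\kappa\sqrt s).$$
Oddness and Poincaré's inequality give $\mathbb E[|g(Y)|\mid z,\xi]\le\min(2\xi,\kappa\sqrt s)$. So the first term is at most $Cb_n$.

Pairs with $\Delta_{kl}(f)<\|\delta_{kl}\|/2$ contribute at most $\alpha D(f)/50$ to the sum. For any other pair, (8) and Markov's inequality bound the probability by
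$$G(\|\delta_{kl}\|/4)\le\max_{k'}\mathbb E\big[\min(1,4\xi/\|\delta_{kl}\|)\mid z=k'\big].$$
Its contribution is therefore at most $\max_{k'}\mathbb E[\min(4\xi,2\kappa\sqrt s)\mid z=k']\le Cb_n$. These bounds are uniform in $\kappa$ and $v$, so (13) yields
$$\|\theta_k-\mu_k\|_{(s)}\le D(f)/20+Cb_n.$$

**Directions.** The vector $\delta_{kl}$ is $s$-sparse. Hence the candidate $v=\operatorname{top}_s(\theta_k-\theta_l)$ satisfies
$$\langle v,\delta_{kl}\rangle\ge\|\delta_{kl}\|-2\|\theta_k-\theta_l-\delta_{kl}\|_{(s)}\ge\|\delta_{kl}\|-D(f)/5-Cb_n.$$
By (12), $\Delta_{kl}(f')\ge\max_v\langle v,\delta_{kl}\rangle-4t_0\sigma$, where the maximum is over all candidates. This proves (11). The candidate $v^0_{kl}$ shows that $f'$ is reliable. ∎

*Proof of Theorem 1.* By (11), $D(f')\le2D(f)/5+2C_2b_n$. So $D$ strictly decreases while it exceeds $4C_2b_n$, and once at or below that level it stays there. Since $D$ takes at most $\binom K2$ positive values, it is at most $4C_2b_n$ after $\binom K2$ rounds. After the last round, every margin is at least $d-2C_2b_n$.

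For each half, this holds on an event that is determined by that half and has probability at least $1-C(np)^{-3}$. On that event, (8) shows that an observation from the other half is mislabelled with conditional probability at most $(K-1)G(d/2-C_2b_n)$. When both events hold, Step 3 matches the labels correctly because $d_{(q)}>4C_1\sigma$. This proves the risk bound.

Now suppose Assumption 3 holds, and fix $x>0$. For every $k$,
$$\Pr(\xi\ge xd\mid z=k)\,\Pr\{W\ge1/(2x)\}\le G(d/2)=o(1/n).$$
The second factor has a positive limit. Hence
$$\mathbb E[\min(\xi,\sigma\sqrt s)\mid z=k]\le xd+o(\sigma\sqrt s/n)=xd+o(d).$$
Since $x$ is arbitrary, $b_n=o(d)$. Finally, $\Pr\{\operatorname{err}(\hat z)>0\}\le n\,\mathbb E\operatorname{err}(\hat z)\to0$. ∎

### A.3 Proof of Theorem 2

By Theorem 1, it suffices to show that one step from the true partition selects $S_0$ and reproduces that partition whp. Put $e_k=m^\circ_k-\mu_k$. By (2),
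$$|s_j-s_j^\star|\le K\max_k\|e_k\|_\infty.$$
So Lemma 1 and (5) show that the active set is $S_0$ whp.

Let $v$ have independent random entries $\pm s^{-1/2}$ on $S_0$ and zeros elsewhere. If $\|\Pi y\|\ge d\sqrt s$, the Paley–Zygmund inequality gives $\Pr_v(\langle v,y\rangle\ge d/2)\ge3/32$. By (8),
$$\Pr(\|\Pi Y_i\|\ge d\sqrt s)\le11G(d/2)=o(1/n).$$
Hence $\max_i\|\Pi Y_i\|\le d\sqrt s$ whp.

Since $\sigma\sqrt{sL/n}=o(d)$, Lemma 3 now gives, whp and uniformly over $i$ with $z_i=k$ and $l\ne k$,
$$\|\Pi e_k\|=o(d),\qquad \langle\Pi Y_i,e_k-e_l\rangle\ge-o(d^2).$$
By (8) and Assumption 3, whp also $2\langle Y_i,\delta_{kl}\rangle>-(1-\varepsilon)\|\delta_{kl}\|^2$ for all such $i$ and $l$. Therefore
$$\begin{aligned}&\|\Pi(X_i-m^\circ_l)\|^2-\|\Pi(X_i-m^\circ_k)\|^2\\&\qquad=2\langle\Pi Y_i,\delta_{kl}+e_k-e_l\rangle+\|\delta_{kl}-\Pi e_l\|^2-\|\Pi e_k\|^2\\&\qquad\ge(\varepsilon-o(1))\|\delta_{kl}\|^2>0.\end{aligned}$$
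Every observation keeps its true label. ∎

### A.4 Proof of Theorem 3

By Theorem 1, we may analyze Section 2.4 applied to the true partition. Return to the conditioning and notation of A.1. Within cluster $k$, define
$$w_i=\max(\|Y_i\|,\eta\rho)^{-2},\qquad \omega_i=\frac{w_i}{\sum_{i'}w_{i'}},\qquad \bar e_{kj}=\sum_i\omega_iY_{ij},\qquad v_{kj}=\sum_i\omega_i^2Y_{ij}^2.$$
For large $n$ we have $\eta\le1$. Since also $w_i\|Y_i\|^2\le1$,
$$\sum_iw_i\ge\frac N{2\rho^2},\qquad v_{kj}\le\frac{\sum_i\omega_iu_{ij}^2}{\sum_iw_i}. \tag{14}$$

By symmetry, we may write $Y_i=\epsilon_iY_i'$ with independent uniform signs $\epsilon_i$ that are independent of the $Y_i'$. The $\omega_i$ and $v_{kj}$ do not depend on these signs. Given the $Y_i'$, each $\bar e_{kj}$ is therefore sub-Gaussian with variance proxy $v_{kj}$, and different clusters are independent.

**Lemma 6 (Variance of the weighted center).** If $r\le\gamma$, then $\sum_jv_{kj}\le C\gamma\sigma^2/n$ whp. If $r>\gamma$, then
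$$\max_jv_{kj}\le(1+o_P(1))\frac{\sigma^2}{n\pi_kJ_k}.$$

*Proof.* By (14), $\sum_jv_{kj}\le2\rho^2/N$. Lemma 2(b) gives the first claim.

Suppose $r>\gamma$. Put
$$\bar w_i=\max(\xi_i\sqrt r,\eta\rho)^{-2},\qquad \chi_i=1-\min(A_i^2,A_i^{-2}).$$
Then $0\le\chi_i\le\min(1,|A_i^2-1|)$, so $\mathbb E\chi_i^2\le2/r$. Also,
$$w_i\ge(1-\chi_i)\bar w_i,\qquad |w_i-\bar w_i|\le\chi_i/(\eta\rho)^2. \tag{15}$$

Fix $M$. Since $\eta\to0$, Lemma 2(b) gives $\sigma^2r\bar w_i\ge\min(\sigma^2/\xi_i^2,M)$ for all $i$ whp. Apply (15) and the law of large numbers for bounded variables, and then let $M\to\infty$. This gives
$$\sum_iw_i\ge(J_k-o_P(1))\frac N{\sigma^2r}. \tag{16}$$

It remains to bound the numerator in (14). We have $\mathbb E[ru_{ij}^2A_i^2]=(\Sigma_k)_{jj}/\lambda\le1$. By Lemma 2(a) and Cauchy–Schwarz, $\mathbb E[ru_{ij}^2]\le1+C/\sqrt r$. The centered variables $Z_{ij}=ru_{ij}^2-\mathbb E[ru_{ij}^2]$ have bounded sub-exponential norm, and $\mathbb E[\chi_i|Z_{ij}|]\le C/\sqrt r$.

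Order the indices by increasing $\xi_i$. This ordering is independent of the $U_i$. Bernstein's inequality and a union bound give, whp,
$$\max_{j,m}\Big|\sum_{i\le m}Z_{ij}\Big|\le C\sqrt{NL},\qquad \max_j\sum_i\chi_i|Z_{ij}|\le C\Big(\frac N{\sqrt r}+\sqrt{NL}\Big).$$
Whatever the value of $\rho$, the sequence $\bar w_i$ is nonnegative, nonincreasing, and at most $(\eta\rho)^{-2}$. Summation by parts, together with (14) and (15), yields
$$\max_j\Big|\sum_i\omega_iZ_{ij}\Big|\le C\eta^{-2}\big(\sqrt{L/n}+r^{-1/2}\big)\le C\big\{\eta^8+(\log p)^{-1/40}\big\}\to0.$$
Hence $\max_j\sum_i\omega_iu_{ij}^2\le(1+o_P(1))/r$. Combine this with (14) and (16). ∎

**Lemma 7 (Estimated weights).** Uniformly in $k$ and $j$,
$$|\hat\mu_{kj}-\mu_{kj}-\bar e_{kj}|\le o_P(\gamma)\sqrt{v_{kj}},\qquad \big|\sqrt{\hat v_{kj}}-\sqrt{v_{kj}}\big|\le o_P(\eta)\sqrt{v_{kj}}.$$

*Proof.* Replacing $\mu_k$ by $m_k^\circ$ changes each distance, and the median distance, by at most $\|e\|$. By Lemma 2(b),
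$$\vartheta:=\max_i|\hat\omega_i/\omega_i-1|=O_P\{1/(\eta\sqrt n)\}.$$
By Cauchy–Schwarz, the first quantity in the lemma is at most $\vartheta\sqrt{Nv_{kj}}$. This proves the first bound because $\eta^{-1}\le(\log p)^{1/20}=o(\gamma)$.

Together with the conditional sub-Gaussian bound, it gives $|\hat\mu_{kj}-\mu_{kj}|\le3\sqrt{v_{kj}\log p}$ for all $j$ whp. Also $\sum_i\hat\omega_i^2\le\max_i\hat\omega_i\le2/(\eta^2N)$. The triangle inequality in $\mathbb R^N$ then gives
$$\big|\sqrt{\hat v_{kj}}-\sqrt{v_{kj}}\big|\le\big(\vartheta+C\eta^{-1}\sqrt{L/n}\big)\sqrt{v_{kj}}=O_P(\eta^9)\sqrt{v_{kj}}.\qquad∎$$

*Proof of Theorem 3.* Put $\tilde V_j=\mathcal V(v_{1j},\dots,v_{Kj})$. For a deterministic set $S$, let $m(j)$ be the rank of $\tilde V_j$ within $S$ in decreasing order, and put
$$\tau(S)=\max_{j\in S}\tilde V_j^{1/2}\big(\sqrt{2\log m(j)}+\gamma\big).$$
Given the $Y_i'$, the probability that
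$$\Big|\sum_kc_k\bar e_{kj}\Big|>\tilde V_j^{1/2}\big(\sqrt{2\log m(j)}+\gamma/2\big)$$
for some $j\in S$ and $c\in\mathcal C$ is at most $2^{K+1}e^{-\gamma^2/8}\sum_{m\le p}m^{-1}$, which tends to zero. Moreover, $\sum_k|c_k|\sqrt{v_{kj}}\le(K\tilde V_j)^{1/2}$. So Lemma 7 and (2) give
$$\max_{j\in S}|\hat s_j-s_j^\star|\le\tau(S)\quad\text{whp}. \tag{17}$$

The function $\mathcal V$ is monotone, positively homogeneous and subadditive. By Lemma 6,
$$\tilde V_j\le(1+o_P(1))V_n+\beta_j$$
uniformly in $j$, where $\beta_j\ge0$ and $\sum_j\beta_j\le C\gamma\sigma^2/n$ whp. The $m$th largest $\tilde V_j$ is thus at most $(1+o_P(1))V_n+C\gamma\sigma^2/(mn)$. Since $V_n\asymp\sigma^2/n$ and $\gamma^{3/2}=o(\sqrt{\log p})$,
$$\tau(S)\le\sqrt{2V_n}\,\big\{\sqrt{\log|S|}+o_P(\sqrt{\log p})\big\}. \tag{18}$$

Write $\tau_p=\tau(\{1,\dots,p\})$. Lemma 7 gives $\tau_p\le\hat\tau\le(1+2\eta)\tau_p$ whp. By (17), whp no coordinate outside $S_0$ is selected. By (6), (17) and (18), whp every $j\in S_0$ satisfies
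$$\hat s_j\ge s_{\min}-\tau(S_0)>\hat\tau.\qquad∎$$

### A.5 Proof of Theorem 4

(a) Let $f_k$ and $f_l$ be the densities of two clusters at distance $d$. The Bayes error for one label is
$$\beta\ge\alpha\int\min(f_k,f_l)=2\alpha G(d/2).$$

Reveal the first $\lceil n/2\rceil$ labels. Permute the labels of $\tilde z$ to agree with them as well as possible, and let $\mathcal N$ count the errors on the remaining observations. Given the data and the revealed labels, the remaining labels are independent, and the law of each depends only on its own observation. Hence
$$\mathbb E\mathcal N\ge\lfloor n/2\rfloor\beta,\qquad \Pr(\mathcal N=0)\le(1-\beta)^{\lfloor n/2\rfloor}.$$

Except with probability $Ce^{-cn}$, every cluster has at least $\alpha n/4$ revealed members. On that event, $\operatorname{err}(\tilde z)<\alpha/8$ forces the chosen permutation to be the optimal one. So $\mathcal N\le(8/\alpha)\,n\operatorname{err}(\tilde z)$ on that event, whatever the value of $\operatorname{err}(\tilde z)$. Both bounds follow.

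(b) We reduce to the Gaussian sequence model, whose support-recovery threshold is known (Butucea et al., 2018). Put $v_k=\lambda/(n\pi_k\mathbb E\zeta^{-2})$ and choose $c\in\mathcal C$ with $\sum_kc_k^2v_k=V_n$. Let $x_k=ac_kv_k/V_n$. The vector $(x_k)$ has score at least $\sum_kc_kx_k=a$.

Set $\mu_{k1}=k\max(d'_n,a)$. Draw $S$ uniformly among the subsets of $\{2,\dots,p\}$ of size $s-1$, and set $\mu_{kj}=x_k1\{j\in S\}$ for $j\ge2$. All these centers belong to the stated class.

Reveal every $z_i$ and $\zeta_i$, and define
$$h^2=\sum_i\frac{x_{z_i}^2}{\lambda\zeta_i^2},\qquad T_j=\frac1h\sum_i\frac{x_{z_i}X_{ij}}{\lambda\zeta_i^2}\quad(j\ge2).$$
The law of large numbers gives $h^2=(1+o_P(1))a^2/V_n$. Conditionally, the $T_j$ are independent $N(h1\{j\in S\},1)$ variables. The posterior probability of $S$ is proportional to $\exp(h\sum_{j\in S}T_j)$, so the best estimator selects the $s-1$ largest $T_j$. However,
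$$\min_{j\in S}T_j=h-\sqrt{2\log s}+O_P(1),\qquad \max_{j\ge2,\ j\notin S}T_j=\sqrt{2\log p}+O_P(1).$$
By the assumption on $a$, the first quantity is smaller than the second whp. Thus the success probability of every estimator, averaged over $S$, tends to zero. ∎
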